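# The Price of Reparameterization in Programs with Discrete Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic automatic differentiation follows alternative paths that share the random numbers of a primal run. Its variance depends on how each step is written as a function of those random numbers. We determine how much can be achieved by optimizing this choice. Consider programs that pass $n$ bits between steps, have bounded Fisher information per step, and allow any two runs to be coupled step by step so that they meet within $\tau$ steps with probability $1/2$. Using that coupling directly gives a derivative estimator with second moment $O(\tau^2)$ for bounded losses. We show that for the best step-by-step parameterization, the worst-case second moment is $\exp(n^{1-\Theta(1/\tau)})$ for every fixed $\tau\ge42$. The upper bound holds for programs of any length, with a parameterization that is tailored to one parameter value and need not be efficient. The lower bound uses steps of polynomial size, and persists when the runs may remember or exchange $\Omega(n^{1-21/\tau})$ bits per step.

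## 1 Introduction

Automatic differentiation (AD) of a random program $X(p)$ seeks an unbiased estimate of $\frac{d}{dp}\mathbb E[X(p)]$. Arya, Schauer, Schäfer and Rackauckas [1] obtain one for discrete programs through the *stochastic derivative*. Each step is *parameterized*, that is, written as a function of its input and of fresh random numbers whose law does not depend on $p$. An infinitesimal change in $p$ may then cause a finite jump, which the chain rule propagates through the later steps with the random numbers of the primal run. The variance is small if these alternative paths soon rejoin the primal.

The outlook of [1] points to better couplings as a source of variance reduction, and ties this design space to the freedom in choosing a parameterization. The two notions differ. A coupling may inspect both runs before moving them, whereas a parameterization must serve all pairs of inputs at once. If a program has an excellent coupling, how good is its best parameterization?

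For $n$-bit programs with coupling time $\tau$, letting distinct states move independently gives a second moment of $\tau^22^{O(n)}$. The coupling itself gives $O(\tau^2)$. For fixed $\tau\ge42$, we find that the worst case lies strictly between the two:

- **A subexponential guarantee.** If each step has bounded Fisher information, some parameterization achieves $\exp(O(\tau n^{1-1/(\tau+1)}))$ at a given parameter value, regardless of the program's length.
- **An obstruction of the same form.** For some programs, every parameterization incurs $\exp(\Omega(n^{1-21/\tau}))$. The parameterization may vary with time and may use a comparable number of bits of memory or communication.
- **A threshold.** The worst case is $2^{o(n)}$ when $\tau+1\le\ln n/\ln\ln n$, and at least $2^{\Omega(n)}$ when $\tau\ge\log_2 n$.

Our hard program repeats a fixed round $L$ times. Up to a horizon superpolynomial in $n$, every parameterization has second moment of order at least $L^2$ for the one-hot output. The score function achieves $4L$, and a pairwise coupling achieves $O(1)$.

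### 1.1 Related work

Pairwise couplings are an established tool for differentiating Markov chains [2, 3, 4]. GradInf [5] makes them programmable and includes couplings other than common random numbers. Conditions under which common random numbers are effective appear in [6]. Our $O(\tau^2)$ benchmark is a standard estimate in this tradition.

The closest quantitative results concern a single step. Coupling all distributions on $N$ points simultaneously loses at most a factor 2 in disagreement probability [7, 8], and a factor $O(\log N)$ in any transport metric [9]. Khot and Naor [10] use cosets of linear codes to show that transport metrics embed poorly in $L_1$, which gives a one-step obstruction. Iterating the one-step upper bound multiplies the failure probability by $O(\log N)^\tau$, so it says nothing when that probability is constant. Random maps also underlie coupling from the past [11], and Grimmett and Holmes [12] study whether they coalesce. Kumar and Ramesh [13] separate Markovian couplings from rapid mixing. Our programs have very fast Markovian couplings by assumption.

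Several of our tools are borrowed. The bound on choosing coset representatives is the hypercontractive argument of Khot and Vishnoi [14]. Expansion of random group elements goes back to Alon and Roichman [15]. In the upper bound, exponential races come from [8, 9], gluing distributions along a path is familiar from entropy proofs of homomorphism inequalities [16], and selecting a walk length by pigeonhole follows Arora, Barak and Steurer [17]. What is needed beyond these tools is control over many steps, since each map influences which pairs of states the next map will face.

## 2 Parameterizing programs step by step

### 2.1 Programs and their stochastic derivatives

**Definition 2.1 (Markov program).** An *$n$-bit Markov program* consists of sets $\mathcal X_0,\dots,\mathcal X_T$ of size at most $2^n$, a fixed initial state, and transition kernels $P_t^{p'}$ from $\mathcal X_{t-1}$ to $\mathcal X_t$, differentiable in a parameter $p'$ on an open interval. We differentiate at a fixed value $p$, where we write $P_t$ for the kernel and $\dot P_t$ for its derivative. The program is *regular* if
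$$\sum_{y:\,P_t(x,y)>0}\frac{\dot P_t(x,y)^2}{P_t(x,y)}\le4\qquad\text{for all }t,x.$$

The constant 4 is the Fisher information of a fair coin, and only fixes the units of $p$.

**Definition 2.2 (Parameterization).** A *parameterization* is a collection of random maps $\varphi_t^{p'}:\mathcal X_{t-1}\to\mathcal X_t$, independent for different $t$, with $\varphi_t^{p'}(x)\sim P_t^{p'}(x,\cdot)$. Composing them gives the output $X(p')$.

Independence of the steps is the hypothesis of the chain rule in [1]. The maps are otherwise unrestricted, and may be designed with knowledge of the whole program.

For a finite output set, the infinitesimal component of a stochastic derivative vanishes. A right stochastic derivative in the sense of [1], with alternate values in $\mathcal X_T$, then amounts to a weight $w\ge0$ and a state $Y$ satisfying
$$\mathbb E\big[w\,\mathbf 1\{X(p)=x,\ Y=y\}\big]=\lim_{\varepsilon\downarrow0}\frac{\mathbb P(X(p)=x,\ X(p+\varepsilon)=y)}{\varepsilon}\qquad(x\ne y).\tag{1}$$
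Left derivatives are analogous. For a loss $f$, the estimator $w(f(Y)-f(X(p)))$ is unbiased. We call
$$\mathbb E\big[w^2\,\mathbf 1\{Y\ne X(p)\}\big]$$
the *cost* of the stochastic derivative. It bounds the estimator's second moment for every $f$ with values in $[0,1]$. Averaging over a random $\{0,1\}$-valued $f$ shows that some such loss attains at least half of it.

### 2.2 Pairwise couplings

**Definition 2.3 (Coupling time).** Two runs are *coupled step by step* if they are adapted to a common filtration and, given the past, each moves according to its own kernel. A program has *coupling time at most $\tau$* if, at the parameter $p$, any two states at any time $t\le T-\tau$ can be coupled step by step to agree at time $t+\tau$ with probability at least $1/2$.

**Lemma 2.4 (From meeting to variance).** Consider a regular program.

(a) If its coupling time is at most $\tau$, propagating alternative paths by pairwise couplings gives an unbiased estimator $w(f(Y)-f(X))$ with $\mathbb Ew^2\le144\tau^2$.

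(b) Suppose that for every $t\le T-\tau$ and every law $\nu$ on $\mathcal X_t^2$, some independent random maps representing $P_{t+1},\dots,P_{t+\tau}$ merge a $\nu$-distributed pair with probability at least $\theta>0$. Then some parameterization has a stochastic derivative of cost at most $36\tau^2/\theta^2$.

The proof is in Appendix A.1.

### 2.3 The price of reparameterization

Take the infimum of the cost over all parameterizations of a program and all their stochastic derivatives. Let $V(n,\tau)$ be the supremum of this quantity over regular $n$-bit programs, of any length, with coupling time at most $\tau$.

**Theorem 2.5 (Price of reparameterization).** For all $n,\tau\ge1$,
$$\ln V(n,\tau)\le28\,\tau\,n^{1-1/(\tau+1)}.$$
There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $\tau\ge42$,
$$\ln V(n,\tau)\ge2^{-17}\,n^{1-21/\tau}.$$

The threshold in the introduction follows by substitution. The lower bound is the subject of Section 3. The upper bound comes from Lemma 2.4(b) and the following result.

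**Theorem 2.6 (Couplings yield random maps).** An $n$-bit program with coupling time at most $\tau$ satisfies the merging hypothesis of Lemma 2.4(b) with
$$\theta=\exp\big(-6(\tau+1)\,n^{1-1/(\tau+1)}\big).$$

*Proof sketch.* A run cannot see its partner, so it imagines a chain of at most $M$ further runs, each coupled to the previous one, and follows the last of them. Along the chain, the information retained about the first run's state falls by at most $n$ bits. Hence some link loses at most $n/M$ bits. At that link, shared randomness lets two neighboring runs imagine the same reference at an entropy cost of about $n/M$. Passing through the reference multiplies the entropy cost of the remaining coupling by $3M$. Over $\tau$ steps the total is $O(\tau n/M+(3M)^\tau)$, and we optimize $M$. Appendix A.2 gives the proof. ∎

## 3 A program that resists every parameterization

### 3.1 A toy example

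Consider the step that takes a coset of $\{000,111\}$ in $\mathbb F_2^3$ and returns a uniform element of it. Any two of the four cosets can be coupled so that their outputs always differ in one bit. A single map, however, selects four vertices of the cube. The cube is bipartite, so at most four of the six pairs are adjacent. Every parameterization therefore pushes some pair further apart with probability at least $1/3$.

One such step is not enough, because a parameterization could specialize to the pairs that actually occur. Our program prevents this by randomizing close pairs before they reach the step.

### 3.2 Construction

Let $n$ and $K$ be powers of two, with $n$ large and $2\le K\le\sqrt n$. Write $|x|$ for Hamming weight on $\mathbb F_2^n$. Appendix B.1 supplies two objects, each with a description of polynomial size:

- a linear code $C\subset\mathbb F_2^n$ of dimension $n/16$, whose nonzero weights lie in $[n/3,2n/3]$;
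- isometries $g_s$ of the cube, indexed by *labels* $s\in S=\{0,1\}^{n/4}$.

The program starts at $0$ and repeats the following round of 14 steps $L$ times.

1. **Sieve** (one step). Split $x$ into blocks of $K$ bits and pick a uniform position independently in each. Replace each block by that position in binary, the bit found there, and zeros. This fits because $\log_2K+1\le K$.
2. **Scramble** (eleven steps). In each step, replace $x$ by $g_sx$ for a fresh uniform label $s$.
3. **Project** (one step). Draw a label $s$ whose first bit is $\operatorname{Ber}(p')$ and whose other bits are uniform. Replace $x$ by the coset $g_sx+C$.
4. **Lift** (one step). Replace the coset by a uniform element of it.

Only the projection depends on the parameter. Its kernel has the form $(1-p')Q_0+p'Q_1$, so the program is regular at $p=1/2$.

**Proposition 3.1 (Fast coupling).** If $K^j\ge2n$, the coupling time is at most $14j$.

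*Proof.* Define the distance between cosets as the least distance between their elements. Give both runs the same positions and labels. At a lift, draw one output uniformly and add a minimum-weight element of the coset difference to obtain the other. No step increases the distance, and each sieve divides its expectation by $K$. Any $14j$ consecutive steps contain $j$ sieves, after which the expected distance is at most $n/K^j\le1/2$. ∎

### 3.3 Alternative paths do not return

Our lower bound covers a wider class of schemes than parameterizations.

**Definition 3.2 (Advice).** A step-by-step coupling of runs $X,X'$, with filtration $(\mathcal F_t)$, *uses $b$ bits of advice* if
$$X_t=\varphi_t(X_{t-1},\mu_t),\qquad X'_t=\varphi'_t(X'_{t-1},\mu'_t),$$
where the pair of random maps $(\varphi_t,\varphi_t')$ is independent of $\mathcal F_{t-1}$, and $\mu_t,\mu'_t\in\{0,1\}^b$ are arbitrary random strings.

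A parameterization uses no advice. In general the advice may be a register carried between steps, or the transcript of a conversation between the runs. With $n$ bits it can name the next state, so every step-by-step coupling becomes available.

Put
$$h=2^{-14}\,n/K,\qquad\eta=5n\,2^{-h}.$$
Since $K\le\sqrt n$, we have $\eta\to0$ uniformly in $K$.

**Theorem 3.3 (No recoupling).** Let $L\le2^h$. Couple two runs at parameters $p,p'\in(0,1)$ using at most $h$ bits of advice. Then their outputs differ with probability at least
$$(1-\eta)\Big(1-\big(1-(1-\eta)|p'-p|\big)^L\Big).$$

*Proof sketch.* Call a pair *far* if its distance exceeds $n/128$. The parameter difference creates a far pair at rate about $|p'-p|$ per round. A sieve is unlikely to bring a far pair below distance of order $n/K$. To be close after the projection, the runs essentially must have used identical labels, which makes them a uniformly random pair at their distance. A lift chosen independently of that pair keeps it close with probability only $2^{-\Omega(n/K)}$. Appendix B.2 gives the proof. ∎

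Sharing all random choices gives disagreement probability at most $L|p'-p|$. Thus, as $p'\to p$, no scheme in this class removes more than a vanishing fraction of the perturbations. For $K=2$, the advice bound is optimal up to a constant factor.

### 3.4 Consequences for derivative estimators

**Corollary 3.4.** Let $p=1/2$ and $L\le2^h$. Take any parameterization, possibly carrying a register of at most $h$ bits, and any stochastic derivative $(w,Y)$. Write $X=X(p)$.

(a) Its cost is at least $(1-\eta)^4L^2$.

(b) Encode states as one-hot vectors. Every estimator $G$ with $\mathbb E[G\mid X]=\mathbb E[w(Y-X)\mid X]$ satisfies $\mathbb E\|G\|^2\ge(1-\eta)^4L^2$.

*Proof.* Sum (1) over $x\ne y$ and apply Theorem 3.3 to obtain $\mathbb E[w\mathbf 1\{Y\ne X\}]\ge(1-\eta)^2L$. Part (a) follows by Jensen's inequality. For (b), use $\|X\|=1$ and $\mathbb E\langle G,X\rangle=-\mathbb E[w\mathbf 1\{Y\ne X\}]$. ∎

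Part (b) covers the pruning of [1], keeping all alternative paths, and exact averaging given the primal. For the one-hot output we have the following comparison.

| Estimator | Second moment |
|---|---|
| Stochastic derivative, any parameterization | $\ge(1-o(1))L^2$ |
| Score function of the $L$ coins | $4L$ |
| Pairwise coupling (Lemma 2.4(a)) | $\le288\tau^2$ |

The last row also bounds the squared norm of the true derivative. Variance and second moment therefore differ by $O(\tau^2)$.

The separation also holds for one fixed scalar output. Append a step that draws $u\in\mathbb F_2^n$ uniformly and returns the integer with binary digits $(u,\langle u,x\rangle)$. Distinct states give output laws at total variation distance $1/2$. Hence every stochastic derivative has $\mathbb E|w(Y-X)|\ge(1-\eta)^2L/2$. With a shared $u$, outputs differ by at most 1, so the coupled estimator has second moment at most $144\tau^2$.

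## 4 Limitations and outlook

These are worst-case asymptotic results with poor constants. They do not decide how well a particular model, such as the stochastic Game of Life in [1], can be parameterized. The lower bound concerns one-sided stochastic derivatives of the given sequence of steps. It does not cover control variates or combinations of left and right derivatives. Fusing the projection with the lift also escapes it, by retaining the $n/16$ bits that the projection discards. The upper bound is an existence statement, and we do not know how to sample its maps efficiently.

Two gaps remain. One is the constant in the exponent $1-\Theta(1/\tau)$. The other is the factor $\log\log n$ in the coupling time at which the price becomes exponential. For AD systems, the results give a reason to support rules that see the primal and alternative inputs together, as in [5]: in general, no choice of per-step sampler can replace them.

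## A Proof of the upper bound

### A.1 From meeting to variance

*Proof of Lemma 2.4.*

**Step 1: Alternative paths give an unbiased estimator.** At step $t$, start an alternative path $Y^t$ at a state drawn from the normalized positive part of $\dot P_t(X_{t-1},\cdot)$. Give it weight
$$v_t=\dot P_t(X_{t-1},X_t)^-/P_t(X_{t-1},X_t).$$
No path is started if that row of $\dot P_t$ vanishes. Regularity gives $\|v_t\|_2\le2$.

Propagate each path by a step-by-step coupling with the primal that keeps equal states equal. Let $F_t(y)=\mathbb E[f(X_T)\mid X_t=y]$. Rows of $\dot P_t$ sum to zero, and $\dot P_t$ vanishes wherever $P_t$ does. Therefore
$$\sum_t\mathbb E\big[v_t(f(Y^t_T)-f(X_T))\big]=\sum_t\mathbb E\sum_y\dot P_t(X_{t-1},y)F_t(y)=\frac d{dp}\mathbb Ef(X_T).$$
Let $w_t$ be the total weight of the paths that differ from the primal at time $t$. Set $w=w_T$ and choose $Y$ among their endpoints in proportion to weight, with $Y=X_T$ if $w=0$. This preserves the expectation.

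**Step 2: Propagation by maps gives a stochastic derivative.** Suppose all paths are propagated by independent maps $\varphi_t$ representing $P_t$. Extend these maps to $p'$ as follows. Keep $y=\varphi_t(x)$ if a fresh uniform variable is at most $P_t^{p'}(x,y)/P_t(x,y)$. Otherwise replace it by a draw from the normalized $(P_t^{p'}-P_t)^+(x,\cdot)$. The result has law $P_t^{p'}(x,\cdot)$, and almost surely equals $y$ for all $p'$ near $p$.

At $p'=p+\varepsilon$, a first replacement at step $t$ has conditional probability $\varepsilon v_t+o(\varepsilon)$. When $v_t>0$, the law of the replacement tends to the starting law in Step 1. Two replacements have probability $O(\varepsilon^2)$. Hence $(w,Y)$ satisfies (1).

**Step 3: The weight stays bounded.** Divide time into blocks of length $\tau$. At the start $t$ of a block, define
$$\nu(x,y)\ \propto\ \mathbb E\Big[w_t\sum_{i\le t}v_i\mathbf 1\{X_t=x,\ Y_t^i=y\}\Big],\qquad x\ne y.$$
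The normalizing constant is $\mathbb Ew_t^2$. If it is zero, use any maps. Otherwise use the maps supplied for $\nu$. Since $\nu$ is deterministic, they can be drawn independently of the past.

Let $\bar w\le w_t$ be the part of $w_t$ that survives the block. Then $\mathbb E\bar w^2\le\mathbb E[w_t\bar w]\le(1-\theta)\mathbb Ew_t^2$, so
$$\|w_{t+\tau}\|_2\le(1-\theta/2)\|w_t\|_2+2\tau.$$
Thus $\|w_t\|_2\le4\tau/\theta$ at block boundaries, and $\|w_T\|_2\le6\tau/\theta$. This proves (b).

For (a), sample each alternative step conditionally on the primal step, using a coupling that maximizes agreement at the end of the block. Each old path survives with conditional probability at most $1/2$, so the same recursion holds with $\theta=1/2$. ∎

### A.2 Construction of the maps

We write $D$ for relative entropy and $I$ for mutual information, in natural units. We use two elementary facts.

**(F1)** If $\rho>0$ and $\mathbb E[1/\rho]\le1$, then $\mathbb E\ln^+\rho\le\mathbb E\ln\rho+1$. Indeed, $\ln^+(1/\rho)\le1/\rho$.

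**(F2)** Let $E_r$ be independent unit exponentials on a finite index set. For a distribution $u$, the minimizer of $E_r/u(r)$ has law $u$. If $u(r),v(r)>0$, then conditioning on $E_r$ shows that $u$ and $v$ both select $r$ with probability
$$\Big(\sum_{r'}\max\Big\{\frac{u(r')}{u(r)},\frac{v(r')}{v(r)}\Big\}\Big)^{-1}\ge\Big(\frac1{u(r)}+\frac1{v(r)}\Big)^{-1}\ge\tfrac12\min\{u(r),v(r)\}.$$

Consider kernels $P_1,\dots,P_j$ on sets of size at most $2^n$. Let $m_t(x,y)$ be the largest probability of agreement at time $j$ under a step-by-step coupling started from $(x,y)$ at time $t$. Put $a_t=-\ln m_t$. By backward induction, the maximum is attained by one-step couplings depending only on the time and the current pair. We choose these to be symmetric under exchanging the runs, and to keep equal states equal.

**Proposition A.1.** Let $M\ge1$ be an integer and $a\ge1$. If $\mathbb E_\nu a_0\le a$, there are independent random maps representing $P_1,\dots,P_j$ such that
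$$\mathbb E_\nu\,\ell\le\frac{jn}{M}+6a\big((3M)^j-1\big),\qquad\text{where }\ell(x,y)=-\ln\mathbb P(\text{the maps merge }x,y).$$

*Proof.* We use induction on $j$. If $j=0$, then $\nu$ is supported on the diagonal and $\ell=0$ there. Let $j\ge1$. Both $a_0$ and $\ell$ are symmetric, so we may symmetrize $\nu$.

**Step 1: Glue coupled runs into a chain.** Let $\Gamma$ be the law of two optimally coupled trajectories started from $\nu$. Let $\Gamma^*$ draw the starting pair from $\nu$ and then condition the trajectories on agreeing at time $j$. Both laws are symmetric, and $D(\Gamma^*\|\Gamma)=\mathbb E_\nu a_0\le a$.

Let $\mathbf P$ and $\mathbf Q$ be the laws of the stationary Markov chains of trajectories $Z^0,\dots,Z^M$ whose consecutive pairs have laws $\Gamma$ and $\Gamma^*$, respectively. The chain rule gives
$$D(\mathbf Q\|\mathbf P)\le Ma.\tag{2}$$
Under $\mathbf Q$, all trajectories have the same endpoint.

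The law $\mathbf P$ can be generated forward in time. At each step, move $Z^0$ by its kernel, move $Z^1$ by the one-step coupling conditionally on the move of $Z^0$, and continue along the chain. Consequently:

$(*)$ Under $\mathbf P$, given the joint past of all trajectories, each moves by its own kernel.

**Step 2: Choose a reference run.** Put $I_i=I_{\mathbf Q}(Z_0^0;Z^i)$. Since $I_0\le n$ and $I_M\ge0$, some $i\in\{1,\dots,M\}$ has $I_{i-1}-I_i\le n/M$. For the rest of this proof write $Y=Z^0$, $X=Z^1$ and $R=Z^i$.

Under $\mathbf P$, the law of $X$ given $(X_0,Y_0)$ depends only on $X_0$, and the law of $R$ given $(X,Y)$ depends only on $X$. Thus $R$ and $Y_0$ are conditionally independent given $X_0$. Conditional mutual information is at most the relative entropy to any law with this independence property, so (2) gives
$$I_{\mathbf Q}(R;Y_0\mid X_0)\le Ma.\tag{3}$$
By stationarity, $I_{\mathbf Q}(R;X_0)=I_{i-1}$. Expanding $I_{\mathbf Q}(R;X_0,Y_0)$ in both orders yields
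$$I_{\mathbf Q}(R;X_0\mid Y_0)=I_{\mathbf Q}(R;Y_0\mid X_0)+I_{i-1}-I_i\le Ma+n/M.\tag{4}$$

**Step 3: Runs that follow the reference can still be coupled.** For trajectories $x,y,r$, define
$$\mathbf Q'(x,y,r)=\mathbf Q(x_0,y_0,r)\,\mathbf Q(x\mid x_0,r)\,\mathbf Q(y\mid y_0,r),$$
and define $\mathbf P'$ from $\mathbf P$ in the same way. By (2), each factor contributes at most $Ma$ to the relative entropy. Hence $D(\mathbf Q'\|\mathbf P')\le3Ma$. Under $\mathbf Q'$ we still have $X_j=R_j=Y_j$.

Applying $(*)$ to $R$ gives
$$\mathbf P(x_0,y_0,r)=\mathbf P(x_0,y_0,r_0)\prod_tP_t(r_{t-1},r_t),\qquad\mathbf P(x\mid x_0,r)=\prod_t\mathbf P(x_t\mid x_{<t},r_{\le t}),$$
and likewise for $y$. So $\mathbf P'$ is also generated forward in time. Given the joint past, $(X_t,R_t)$ has law $\mathbf P(\cdot\mid X_{<t},R_{<t})$, whose first marginal is $P_t(X_{t-1},\cdot)$ by $(*)$. The same holds for $Y$.

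Thus $\mathbf P'$ couples $X$ and $Y$ step by step. Given the history up to time 1, the event $X_j=Y_j$ has $\mathbf P'$-probability at most $m_1(X_1,Y_1)$ and $\mathbf Q'$-probability 1. The conditional relative entropy is therefore at least $a_1(X_1,Y_1)$, and
$$\mathbb E_{\mathbf Q'}\,a_1(X_1,Y_1)\le3Ma.$$
By induction there are maps for steps $2,\dots,j$ whose function $\ell'$ satisfies
$$\mathbb E_{\mathbf Q'}\,\ell'(X_1,Y_1)\le\frac{(j-1)n}M+18Ma\big((3M)^{j-1}-1\big).\tag{5}$$

**Step 4: Define the first map.** Draw exponentials $E_r$ indexed by trajectories and shared by all states. Each state $x$ independently tosses a fair coin to take the role of $X$ or of $Y$.

In the role of $X$, it selects $r$ by (F2) from $u_x=\mathbf Q(R=\cdot\mid X_0=x)$, and privately proposes $x'\sim\mathbf Q(X_1=\cdot\mid X_0=x,R=r)$. The role of $Y$ is analogous, with $v_x=\mathbf Q(R=\cdot\mid Y_0=x)$. In either role the proposal has law $q(x,\cdot)=\mathbf Q(X_1=\cdot\mid X_0=x)$, by stationarity.

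Accept the proposal with probability $\alpha(x,x')=\min\{1,P_1(x,x')/q(x,x')\}$. Otherwise draw from the normalized $(P_1-q)^+(x,\cdot)$. The output has law exactly $P_1(x,\cdot)$. States of zero marginal probability under $\nu$ sample directly from $P_1$.

**Step 5: Bound the merging probability.** For $x\ne y$, retain only the outcomes in which $x$ and $y$ take the roles $X$ and $Y$, select the same reference, and both accept. By (F2),
$$e^{-\ell(x,y)}\ge\frac18\,\mathbb E_{\mathbf Q'}\!\left[\frac{\min\{u_x(R),v_y(R)\}}{\mathbf Q(R\mid x,y)}\,\alpha(x,X_1)\,\alpha(y,Y_1)\,e^{-\ell'(X_1,Y_1)}\,\middle|\,X_0=x,\,Y_0=y\right].$$
This also holds for $x=y$, since the right side is at most $1/8$.

Take negative logarithms, apply Jensen's inequality, and average over $\nu$. The fraction contributes at most
$$\mathbb E\ln^+\frac{\mathbf Q(R\mid X_0,Y_0)}{u_{X_0}(R)}+\mathbb E\ln^+\frac{\mathbf Q(R\mid X_0,Y_0)}{v_{Y_0}(R)}\le2Ma+\frac nM+2,$$
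by (F1), (3) and (4). Each acceptance factor contributes at most $a+1$, by (F1) and $\mathbb E\,D(q(X_0,\cdot)\|P_1(X_0,\cdot))\le D(\Gamma^*\|\Gamma)\le a$. Since $2Ma+2a+4+\ln8\le11Ma$,
$$\mathbb E_\nu\ell\le\frac nM+11Ma+\mathbb E_{\mathbf Q'}\ell'(X_1,Y_1).$$
Substituting (5) and using $11Ma-18Ma\le-6a$ completes the induction. ∎

*Proof of Theorem 2.6.* Put $\kappa=n^{1/(\tau+1)}$. If $\kappa\ge3$, apply Proposition A.1 with $j=\tau$, $a=1$ and $M=\lfloor\kappa/3\rfloor\ge\kappa/6$. Then
$$\mathbb E_\nu\ell\le6\tau n/\kappa+6\kappa^\tau=6(\tau+1)n/\kappa,$$
and Jensen's inequality gives $\mathbb E_\nu e^{-\ell}\ge\theta$.

If $\kappa<3$, then $\theta\le e^{-4n}$. Let distinct states move independently. The $\tau$-step laws $\pi_x,\pi_y$ from two states satisfy $\sum_z\min\{\pi_x(z),\pi_y(z)\}\ge1/2$. By Cauchy–Schwarz, the states merge with probability at least $\sum_z\pi_x(z)\pi_y(z)\ge2^{-n-2}\ge\theta$. ∎

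The upper bound in Theorem 2.5 now follows from Lemma 2.4(b), because $\ln(36\tau^2)\le4\tau$ and $12(\tau+1)\le24\tau$.

## B Proof of the lower bound

### B.1 The code and the isometries

Throughout, $n$ is a sufficiently large power of two. Let $k=n/16$, and let $B$ be the Hamming ball of radius $n/128$ about $0$. Standard entropy estimates give $|B|\le2^{0.07n}$, and show that every sphere with radius in $[0.32n,0.68n]$ has at least $2^{0.9n}$ points.

By Hoeffding's inequality, a random generator matrix with $k$ rows maps some nonzero message to a weight outside $[n/3,2n/3]$ with probability at most $2^{k+1}e^{-n/18}=o(1)$. Fix a code $C$ for which this does not happen.

An isometry is a coordinate permutation followed by a translation. Draw $(g_s)_{s\in S}$ uniformly and 100-wise independently. This needs only a polynomial-size description. Through the Fisher–Yates encoding, a uniform isometry is specified by polynomially many uniform digits of prime orders $q\le n$. For each digit, take a random polynomial of degree below 100 over a field of characteristic $q$ with between $|S|$ and $q|S|$ elements, evaluate it at $s$, and keep one coordinate.

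Call a label $s$ *bad for* $(x,y)$ if there is a label $s'$ such that
$$g_sx+g_{s'}y\in C+B,\qquad\text{and either }s'\ne s\text{ or }x+y\notin B.\tag{6}$$

**Lemma B.1 (Rigidity and mixing).** With probability $1-o(1)$, both of the following hold for every pair $(x,y)$.

(a) At most 16 labels are bad for $(x,y)$.

(b) If $g$ is a product of eleven isometries with independent uniform labels, then $(gx,gy)$ is within total variation distance $2^{-n/10}$ of a uniform ordered pair at distance $|x+y|$.

*Proof.* (a) From 17 bad labels we can greedily choose nine pairs $(s_i,s_i')$ satisfying (6), with each $s_i$ absent from all earlier pairs. Fix such a list of labels. Condition on the isometries of the earlier pairs, and on $g_{s_i'}$ if $s_i'\ne s_i$. Then $g_{s_i}$ is still uniform.

If $s_i'\ne s_i$, event (6) has probability at most $|C||B|2^{-n}\le2^{-3n/4}$.

If $s_i'=s_i$, the sum in (6) is uniform on the sphere of radius $|x+y|>n/128$. This sphere misses $B$, and it meets $(C\setminus\{0\})+B$ only if its radius lies in $[0.32n,0.68n]$. The probability is then at most $|C||B|2^{-0.9n}\le2^{-3n/4}$.

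A union bound over pairs and lists gives failure probability at most $4^n(|S|^22^{-3n/4})^9=2^{-n/4}$.

(b) Let $U_s$ be the permutation matrix of $g_s$ acting on ordered pairs, and let $\Pi$ be the average of such matrices over all isometries. Then $\Pi$ is the orthogonal projection that averages over pairs at the same distance. Each $U_s-\Pi=U_s(\mathrm{Id}-\Pi)$ has mean zero and operator norm at most 1.

Put $\Delta=|S|^{-1}\sum_s(U_s-\Pi)$ and expand $\mathbb E\operatorname{tr}(\Delta^\top\Delta)^{50}$. Terms in which some label occurs exactly once vanish. At most $50^{100}|S|^{50}$ terms remain, each with trace at most $4^n$ in absolute value. Therefore
$$\mathbb E\|\Delta\|^{100}\le50^{100}\,4^n|S|^{-50}=50^{100}\,2^{-10.5n}.$$
By Markov's inequality, $\|\Delta\|\le2^{-n/10}$ with probability $1-o(1)$. Since $(\Delta+\Pi)^{11}-\Pi=\Delta^{11}$, the law in (b) is within $2^{-1.1n}$ of uniform in $\ell_2$, and hence within $2^{-n/10}$ in $\ell_1$. ∎

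We fix a family with both properties.

**Lemma B.2 (Representatives separate random pairs).** Let $A\subset\mathbb F_2^n$ have at most $2^{b+1+n-k}$ elements. If $(u,v)$ is a uniform pair at distance $d\le n/2$, then
$$\mathbb P(\exists c\in C:\ u+c\in A,\ v+c\in A)\le4(n+1)\,2^{2b-d/16}.$$

*Proof.* We use the small-set expansion theorem [18, §9.5]: if $A$ has density $\alpha$, $u$ is uniform, and $v$ flips each bit of $u$ independently with probability $\delta\le1/2$, then $\mathbb P(u,v\in A)\le\alpha^{1/(1-\delta)}$. This is at most $\alpha^{1+\delta}$.

Take $\delta=d/n$. Exactly $d$ flips occur with probability at least $1/(n+1)$, since $d$ is a mode. Conditioning on this event and summing over $c$ bounds the desired probability by
$$(n+1)\,2^k\,2^{(b+1-k)(1+d/n)}\le4(n+1)\,2^{2b-d/16}.\qquad∎$$

### B.2 Persistence of far pairs

*Proof of Theorem 3.3.* Recall that $(x,y)$ is far if $x+y\notin B$.

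A coupling specifies states rather than labels. After each scramble or projection, assign each run a label drawn from its conditional law given that run's transition, using auxiliary randomness. Add the labels to the filtration. Each label then has its prescribed law given the past, and future maps remain independent of the past. By Lemma B.1(a), the first run's label is bad for the current pair with conditional probability at most $32/|S|$.

**Step 1: Far pairs are created.** Condition on the past just before a projection. Suppose $p<p'$; the other case is the same with the first bit reversed. Let $H$ be the set of labels that start with 0 and are not bad for the current pair. The labels $s,s'$ of the two runs satisfy
$$\mathbb P(s\in H,\ s'\notin H)\ge\mathbb P(s\in H)-\mathbb P(s'\in H)=(p'-p)\frac{2|H|}{|S|}\ge(1-\eta)(p'-p).$$
On this event, $s\ne s'$ and $s$ is not bad, so by (6) any lifts of the two cosets are far. Hence some round ends with a far pair with probability at least $1-(1-(1-\eta)|p'-p|)^L$.

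In Steps 2–4 we condition on the past at the start of a round, assume the pair is far, and bound the probability that it is no longer far at the end.

**Step 2: The sieve leaves many differences.** Count the blocks in which the first run selects a position where the inputs differ. The outputs differ in each such block, because the second run records either another position or another bit. The count is a sum of independent Bernoulli variables with mean greater than $n/(128K)=128h$. By the Chernoff bound, the resulting pair $(x_0,y_0)$ has distance $d\ge64h$, except with probability $e^{-16h}$.

**Step 3: Ending close forces common labels.** Let $s_1,\dots,s_{12}$ be the first run's labels in the scrambles and the projection. They are independent given the past up to the end of the sieve. Except with probability $384/|S|$, none is bad when it is used.

Suppose none is bad and the final pair $(x^*,y^*)$ is not far. Applying (6) at the projection shows that both runs used $s_{12}$ and were not far beforehand. Applying it backward through the scrambles shows that they used the same label at every step, and that $d\le n/128$.

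Put $g=g_{s_{12}}\cdots g_{s_1}$ and $(u,v)=(gx_0,gy_0)$. Then $x^*=u+c$ and $y^*=v+c'$ for some $c,c'\in C$. Since $|c+c'|\le n/64<n/3$, we have $c=c'$.

**Step 4: The lift separates the pair.** Let $A$ be the set of all values of the two maps at the lift step, over all cosets and all advice strings. With $b\le h$ bits of advice, $|A|\le2^{b+1+n-k}$. The set $A$ contains $x^*$ and $y^*$, and is independent of everything before the lift. In the situation of Step 3, therefore,
$$u+c\in A\quad\text{and}\quad v+c\in A\qquad\text{for some }c\in C.\tag{7}$$

The pair $(u,v)$ is defined from the first run's labels whatever the second run does after the sieve. We can thus bound (7) without conditioning on the events of Step 3. Given the past up to the end of the sieve, Lemma B.1(b) shows that $(u,v)$ is within $2^{-n/10}$ of uniform at distance $d$; the independent twelfth isometry preserves this. For $64h\le d\le n/128$, Lemma B.2 bounds the probability of (7) by $2^{-n/10}+4(n+1)2^{-2h}$.

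**Step 5: Sum over rounds.** A far pair fails to be far one round later with conditional probability at most
$$e^{-16h}+384\cdot2^{-n/4}+2^{-n/10}+4(n+1)2^{-2h}\le5n\,2^{-2h}.$$
Starting from the first round that ends far, the pair is therefore still far after round $L\le2^h$ with probability at least $1-\eta$. Combining this with Step 1 proves the theorem. ∎

### B.3 Choice of parameters

*Proof of the lower bound in Theorem 2.5.* First let $n$ be a large power of two. For $\tau\ge42$, put $j=\lfloor\tau/14\rfloor$, so that $j\ge3$ and $j\ge\tau/21$. Let $K$ be the least power of two with $K^j\ge2n$. Then $2\le K\le4n^{1/j}\le\sqrt n$.

By Proposition 3.1 the program has coupling time at most $\tau$, and
$$h=2^{-14}n/K\ge2^{-16}n^{1-21/\tau}.$$
Take $L=\lfloor2^h\rfloor$. Corollary 3.4(a) gives $V(n,\tau)\ge(1-\eta)^4L^2\ge e^h$ once $n$ exceeds an absolute constant. For general $n$, use the largest power of two not exceeding $n$, which loses at most a factor 2 in the exponent. ∎
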